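\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hm}{\mathsf{H}}
\allowdisplaybreaks

\begin{document}
\title{Attribute-Based Private Access Control with Multiple Privacy Levels: Capacity Scaling, Load Trade-offs and Dishonest Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), a user has $N$ attributes with $K$ possible values each. It retrieves the record indexed by them from non-colluding servers, each of which learns only some of the attributes. Meel and Ulukus studied the heterogeneous system (HetDAPAC) in which $D$ attributes are revealed to one server each and the others to all servers. They left open the optimal rate--load trade-off and the case of intermediate privacy levels. We let each server learn an arbitrary proper subset of the attributes. In their model, a server may use only the records that match what it has learned. There we prove that every fixed disclosure pattern has capacity $\Theta(K^{-\delta})$, where $\delta$ is a minimum distance of the pattern. We find the leading constant when all servers learn equally many attributes or $\delta\le1$. For HetDAPAC with $D\ge4$, we determine the entire rate--load trade-off within a factor $1+3/(2KD-D-1)$. Existing schemes protect the other records only if the user sends the prescribed queries. When secrecy is required for arbitrary queries and the servers may compute on all records, we determine the download region exactly for every pattern with fractional covering number $\rho\ge3$. It is the fractional covering polytope, and the capacity is $1/\rho$ for every $K$.
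\end{abstract}

\section{Introduction}
Attribute-based access control releases a record to a user who proves that it has the right attributes. Dividing the verification among several authorities \cite{chase} keeps any one of them from seeing the whole profile of the user. Jafarpisheh, Mirmohseni and Maddah-Ali \cite{dapac} gave this problem an information-theoretic form, DAPAC, in which each server learns one attribute. They achieved the rate $\frac1{2K}$. Meel and Ulukus \cite{het} added a central server and made all but $D$ attributes public. Their HetDAPAC schemes achieve $\frac1{K+1}$, or $\frac{D+1}{2KD}$ with more even loads. They asked for upper bounds, for the optimal trade-off between rate and load ratio, and about attributes that may be revealed to several servers but not to all.

These questions ask how the cost of access control depends on which server learns which attribute. The problem is related to symmetric private information retrieval \cite{spir}, to retrieval from graph-based storage \cite{raviv,jia}, and to retrieval with server-dependent privacy requirements \cite{nomeir}. In those problems, the set of messages available to a server is fixed. Here it moves with the desired index.

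\textbf{Our contributions:} We treat arbitrary disclosure patterns. Our first two results are in the model of \cite{dapac,het}. Theorem~\ref{thm1} gives the exponent of $K$ in the capacity of every pattern, and the leading constant for two broad classes. Theorem~\ref{thm2} bounds the HetDAPAC trade-off curve from both sides for $D\ge4$, with relative gap $O(1/(KD))$ at every load ratio. All converses hold for nonlinear schemes.

That model restricts each server to the records matching the attributes it knows. This restriction does not stop a user who alters its queries from reading records of other users (Example~\ref{ex:attack}). We therefore also study secrecy against arbitrary queries. If this requirement replaces the restriction, Theorem~\ref{thm3} gives the exact download region of every pattern with $\rho\ge3$. The capacity is then $1/N$ for DAPAC with $N\ge3$ and $1/D$ for HetDAPAC with $D\ge3$. Thus the decay of the known rates with $K$ comes from the restriction and is not needed for privacy or access control. Theorem~\ref{thm4} shows that, with at least three servers, our restricted schemes can also be made secure against arbitrary queries at an additive cost independent of $K$.

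Our constructions use known ingredients. The restricted schemes build on \cite{spir,dapac,het}. Conditional disclosure of secrets was introduced in \cite{gikm} to handle dishonest users, and it has constant rate per party for very long secrets \cite{aa}. Replicated secret sharing is from \cite{isn}. It was combined with consistency checks against dishonest clients in \cite{ikp}, and with linear codes to reduce the download of low-degree polynomial evaluation in \cite{fikw}. The new point in Theorem~\ref{thm3} is that these tools can enforce the verified attributes while meeting the covering bound exactly.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Sections~\ref{sec:p1}--\ref{sec:p4} contain the proofs, and Section~\ref{sec:conc} lists what remains open.

\section{Background and System Model}\label{sec:model}
\subsection{DAPAC, HetDAPAC and Multiple Privacy Levels}
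Write $[N]=\{1,\dots,N\}$ and $[a:b]=\{a,\dots,b\}$, and let $K\ge2$. The database $\W$ has one message $W_u\in\F_q^L$ for each $u\in[K]^N$. The messages are independent and uniform, and entropies are in $q$-ary units. There are $M\ge2$ non-colluding servers. Each stores $\W$ and common randomness $\Ss$, which is independent of $\W$ and unknown to the user. A user with attribute vector $v\in[K]^N$ wants $W_v$.

\subsubsection{Verification Phase}
A \emph{disclosure pattern} is a list of proper subsets $T_1,\dots,T_M$ of $[N]$ whose union is $[N]$. Server $n$ obtains the verified values $v_{T_n}$. The \emph{privacy level} of an attribute is the number of sets containing it. DAPAC is the pattern $T_n=\{n\}$, $n\in[N]$. The $(N,D,K)$ HetDAPAC system, $D\ge2$, has $D$ dedicated servers with $T_n=\{n\}\cup[D+1:N]$ and a central server with $T_{D+1}=[D+1:N]$.

\subsubsection{Message Retrieval Phase}
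The user draws queries $Q^v=(Q_1^v,\dots,Q_M^v)$ independently of $(\W,\Ss)$. Server $n$ returns $A_n^v$, a function of $(v_{T_n},Q_n^v,\W,\Ss)$ with a fixed length of $d_nL$ symbols. We call $d_n$ its \emph{load}. For every $v$, the constraints of \cite{dapac,het} become
\begin{align*}
\text{[Correctness]}\quad&H(W_v\mid Q^v,A^v)=0,\\
\text{[Attribute Privacy]}\quad&\text{the law of $Q_n^v$ depends on $v$ only through $v_{T_n}$},\\
\text{[Database Secrecy]}\quad&I(\W\setminus W_v;Q^v,A^v)=0,\\
\text{[Locality]}\quad&\text{$A_n^v$ uses only the messages $W_u$ with $u_{T_n}=v_{T_n}$}.
\end{align*}
The messages in the last line are \emph{accessible} at server $n$. The cost of a scheme is $\sum_nd_n$ and its rate is the reciprocal. A load vector is achievable if it is a limit of load vectors of schemes, with $L$ arbitrary. The capacity $C$ is the supremum of the rates under these four constraints. As in \cite{dapac,het}, upload and common randomness do not count towards the rate.

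\subsection{Dishonest Users}
Database secrecy concerns only the prescribed queries.

\begin{example}\label{ex:attack}
In the first scheme of \cite{het}, the central server returns $h^\top w+s$ and a dedicated server returns $(h+e)^\top w+s$. Here $w$ lists one sub-packet of each message accessible at the dedicated server, $h$ is uniform, and the unit vector $e$ points to $W_v$. By choosing another unit vector, the user obtains a sub-packet of any message in the list. Each query keeps its distribution, so no server can notice. The same change works in \cite{dapac} for any message that shares two attributes with $v$.
\end{example}

To exclude all such deviations, we require
\begin{align*}
\text{[Strong Secrecy]}\quad&\text{for every $v$ and every tuple of queries, the conditional law}\\
&\text{of the answers given $\W$ depends only on $W_v$.}
\end{align*}
This implies database secrecy. Let $C_{\rm s}$ be the capacity under correctness, attribute privacy and strong secrecy. Let $C_{\rm sl}$ be the capacity when locality is imposed as well, so that $C_{\rm sl}\le\min\{C,C_{\rm s}\}$.

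\section{Results}\label{sec:results}
Put $r_n=N-|T_n|$. The \emph{distance} between distinct servers $n,m$ is $\max\{|T_n\setminus T_m|,|T_m\setminus T_n|\}$. Let $\delta$ be the smallest among all these distances and all the numbers $r_n$. The pattern is \emph{balanced} if every $r_n>\delta$ and any two servers at distance $\delta$ learn equally many attributes. Define
\[
g=\max_{T\subseteq[N]}\big|\{n:T_n\subseteq T,\ |T\setminus T_n|=\delta\}\big|,\qquad
\kappa=\begin{cases}1-1/g,&\text{if the pattern is balanced},\\1,&\text{otherwise.}\end{cases}
\]
A balanced pattern has $g\ge2$, as the union of a closest pair shows.

\begin{theorem}\label{thm1}
For every disclosure pattern and every $K\ge2$,
\begin{equation}\label{eq:order}
\frac{1}{2K^\delta}\le C\le\binom N\delta\frac1{K^\delta}.
\end{equation}
If all $|T_n|$ are equal, or if $\delta\le1$, then for a fixed pattern and $K\to\infty$,
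\begin{equation}\label{eq:const}
C=\frac{\kappa+O(K^{-1/2})}{K^\delta}.
\end{equation}
\end{theorem}

\begin{remark}
Revealing attributes more widely helps only if the sets $T_n$ cluster. Let $1\le t\le N-2$. If the $T_n$ are the $N$ cyclic intervals of length $t$, then $C\sim\frac1{2K}$, whatever the privacy level $t$. If they are all the $t$-subsets, then $C\sim\frac{t}{(t+1)K}$. If they are the seven lines of the Fano plane, then $C\sim\frac1{2K^2}$.
\end{remark}

\begin{remark}\label{rem:side}
Formula \eqref{eq:const} does not extend to all patterns. There is one with $\delta=2$, $\kappa=1$ and $C\ge(\frac65-o(1))K^{-2}$.
\end{remark}

For HetDAPAC, let $x=d_{D+1}$ and $y=d_1+\dots+d_D$. The load ratio of \cite{het} is $\ell=y/(Dx)$, for equal dedicated loads. Let $R^*(\ell)$ be the optimal rate at this ratio, and put
\[
R_c(\ell)=\frac1{1+D\ell}\min\left\{\frac{2+D\ell}{c},\ D\ell\right\},\qquad R_c(\infty)=\frac1c.
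\]

\begin{theorem}\label{thm2}
Let $D\ge4$ and $K\ge2$. Every $(N,D,K)$ HetDAPAC scheme meeting the four constraints that define $C$ has
\[
y\ge1,\qquad 2x+y\ge2K-1-\frac1D.
\]
Every pair with $x\ge0$, $y\ge1$ and $2x+y\ge2K-1+\frac2D$ is achievable with equal dedicated loads. Hence, for all $\ell\in(0,\infty]$,
\[
R_{2K-1+2/D}(\ell)\le R^*(\ell)\le R_{2K-1-1/D}(\ell).
\]
\end{theorem}

\begin{remark}\label{rem:D3}
The two bounds differ by a factor of at most $1+\frac3{2KD-D-1}$, and they coincide for $\ell\le\frac1{D(K-1)+1}$. For comparison, the curve achieved in \cite{het} is $R_{2K}(\ell)$ when $\ell\ge\frac{D-1}D$. For $D=3$, the achievability and the bound $y\ge1$ still hold, and $2x+y\ge2K-O(\sqrt K)$.
\end{remark}

The fractional covering polytope and fractional covering number of a pattern are
\[
\mathcal P=\Big\{d\in\mathbb R_{\ge0}^M:\sum_{n:\,i\in T_n}d_n\ge1\text{ for all }i\in[N]\Big\},\qquad\rho=\min_{d\in\mathcal P}\sum_nd_n.
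\]

\begin{theorem}\label{thm3}
Require correctness, attribute privacy and strong secrecy, but not locality. If $\rho\ge3$, then for every $K\ge2$ the set of achievable load vectors is exactly $\mathcal P$, and
\[
C_{\rm s}=\frac1\rho.
\]
For every pattern with $M\ge3$, we have $1/\max\{\rho,3\}\le C_{\rm s}\le1/\rho$.
\end{theorem}

\begin{remark}
If no server learns more than $t$ attributes, summing the covering constraints gives $\rho\ge N/t$. So the exact result applies whenever no server learns more than a third of the attributes. If each server learns exactly $t\le N/3$ attributes and all attributes have the same privacy level $k$, then $d_n=1/k$ is optimal and $C_{\rm s}=t/N$.
\end{remark}

\begin{remark}\label{rem:two}
Some hypothesis on the pattern is needed. DAPAC with $N=2$ has $\rho=2$, but $C_{\rm s}\le\frac13$.
\end{remark}

A scheme is \emph{linearly decodable} if, given $v$ and the queries, $W_v$ is a linear function of the answers. All our schemes have this property.

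\begin{theorem}\label{thm4}
Let $M\ge3$. Any linearly decodable scheme satisfying correctness, attribute privacy and locality can be given strong secrecy, keeping these three properties, at an additional cost of $\max\{\rho,3\}$. In particular, for a fixed pattern with $\delta\ge1$, we have $C_{\rm sl}=\Theta(K^{-\delta})$, and \eqref{eq:const} holds for $C_{\rm sl}$ under the hypothesis stated there. For HetDAPAC with $D\ge3$,
\[
K+D-2\le\frac1{C_{\rm sl}}\le K+D+\frac1D.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm1}: Multiple Privacy Levels}\label{sec:p1}
\subsection{Proposed Schemes}\label{sec:template}
Choose a group $\G$ of at least two servers and let $L=|\G|-1$. Give its members distinct offsets $b_n\in\{0,e_1,\dots,e_L\}\subseteq\F_q^L$, where $e_i$ is a unit vector.

\subsubsection{Query Construction}
The user draws independent uniform vectors $h_u\in\F_q^L$, $u\in[K]^N$. It sends server $n\in\G$ the list of the $h_u$ for its accessible messages, with $h_v$ replaced by $h_v+b_n$.

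\subsubsection{Answer Generation}
The servers share independent uniform symbols $s_u$. Put $y_u=h_u^\top W_u+s_u$. Using its list, server $n$ computes $y_u$ for each accessible $u\ne v$, and it computes $y_v+b_n^\top W_v$ at $v$, without knowing which index is $v$. It returns prescribed sums of these symbols.

In the \emph{group scheme}, fix a set $T$ containing every $T_n$, $n\in\G$. For each of the $K^{|T\setminus T_n|}$ values of $u_T$ consistent with $v_{T_n}$, server $n$ returns the sum over all $u$ with that value.

\paragraph{Correctness} The sum with $u_T=v_T$ equals $\sum_{u_T=v_T}y_u+b_n^\top W_v$. Subtracting the one with offset zero from the others gives $W_v$.

\paragraph{Attribute Privacy} Each list is uniform.

\paragraph{Database Secrecy} Given the $h_u$ and the messages, the $y_u$ are independent and uniform. The answers are functions of them and of $W_v$. This argument holds for any choice of sums.

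\medskip
The group scheme has cost $\sum_{n\in\G}K^{|T\setminus T_n|}/(|\G|-1)$. For a balanced pattern, the $g$ servers in the definition of $g$ give cost $K^\delta/\kappa\le2K^\delta$. An unbalanced pattern has $\delta\ge1$, and there are two cases. If two servers at distance $\delta$ have sets of different sizes, that pair gives cost at most $K^\delta+K^{\delta-1}$. Otherwise $r_n=\delta$ for some $n$. Identify $[K]$ with $\mathbb Z_K$, and send a uniform $a\in\mathbb Z_K^N$ to server $n$ and $a+v$ to another server. The first returns $W_u+s_{a+u}$ for each accessible $u$, and the second returns $s_{a+v}$. Both queries are uniform and only $W_v$ is unmasked. The cost is $K^\delta+1$. This proves the lower bounds in \eqref{eq:order} and \eqref{eq:const}.

\subsection{Two Converse Lemmas}\label{sec:tools}
Fix a scheme satisfying correctness, attribute privacy and locality. For $B\subseteq[K]^N$, let $W_{B^c}$ denote the messages indexed outside $B$, and define
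\[
\phi_n^v(B)=\tfrac1LH(A_n^v\mid Q_n^v,\Ss,W_{B^c}).
\]
For any set function, write $f(X\mid Y)=f(X\cup Y)-f(Y)$. If $u\notin B$, independence gives
\[
L\,\phi_n^v(u\mid B)=I(W_u;A_n^v\mid Q_n^v,\Ss,W_{(B\cup u)^c})=I(W_u;A_n^v,Q_n^v,\Ss,W_{(B\cup u)^c}).
\]
This is nonnegative and does not increase as $B$ grows. Thus $\phi_n^v$ is a \emph{polymatroid}: it is monotone, submodular and zero on the empty set.

A \emph{relabeling} of $[K]^N$ applies a permutation of $[K]$ to each coordinate separately. Let $\one=(1,\dots,1)$, let $\sigma$ be a uniformly random relabeling, and put
\[
f_n(B)=\mathbb E_\sigma\,\phi_n^{\sigma\one}(\sigma B),\qquad\U_n=\{u:u_i=1\text{ for all }i\in T_n\}.
\]
Then $f_n$ is a polymatroid bounded by $d_n$. By locality, $f_n(B)=f_n(B\cap\U_n)$. We identify $\U_n$ with $[K]^{r_n}$.

The function $f_n$ is invariant under relabelings of $[K]^{r_n}$. Indeed, suppose $\tau$ acts trivially on the coordinates in $T_n$. Attribute privacy gives $\phi_n^{\sigma\one}=\phi_n^{\sigma\tau\one}$, and $\sigma\tau$ is uniform, so $f_n(\tau B)=f_n(B)$.

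\begin{lemma}\label{lem:int}
Let $B=\{u^1,\dots,u^k,\one\}$, with all points distinct, and assign each $u^i$ to any server $n_i$. Then
\[
1+\sum_{i=1}^kf_{n_i}(u^i\mid u^1,\dots,u^{i-1})\le\sum_{n=1}^Mf_n(B).
\]
\end{lemma}
\begin{proof}
Let $\phi^v(X)=\frac1LH(A^v\mid Q^v,\Ss,W_{X^c})$, so that $\phi^v\le\sum_n\phi_n^v$. For $u\notin X$,
\begin{equation}\label{eq:inc}
\phi^v(u\mid X)=\tfrac1LI(W_u;A^v\mid Q^v,\Ss,W_{(X\cup u)^c})\ge\phi_n^v(u\mid X).
\end{equation}
To get the inequality, drop the other answers. The other queries can then be dropped, since $Q^v$ is independent of $(\W,\Ss)$. For $u=v$, the left side equals $1$ by correctness. Now take $v=\sigma\one$, expand $\phi^v(\sigma B)$ in the order $\sigma u^1,\dots,\sigma u^k,v$, and average over $\sigma$.
\end{proof}

The next lemma is a form of Shearer's inequality \cite{shearer}.

\begin{lemma}\label{lem:avg}
If a polymatroid $f$ on a finite set $X$ is invariant under a transitive group, then $f(X\mid Y)\le(1-|Y|/|X|)f(X)$ for all $Y\subseteq X$.
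\end{lemma}
\begin{proof}
Order $X$, and let $\epsilon_u$ be the increment of $u$ given its predecessors. For each group element $\tau$, submodularity gives $f(Y)=f(\tau Y)\ge\sum_{u\in\tau Y}\epsilon_u$. Averaging over $\tau$ yields $f(Y)\ge f(X)|Y|/|X|$.
\end{proof}

\subsection{Converse}
The \emph{level} of $u\in\U_n$ at server $n$ is the number of ones of $u$ outside $T_n$. Let $B_n^<$, $B_n^=$, $B_n^\le$ be the parts of $B\cap\U_n$ with level less than, equal to, and at most $\delta$. We claim that every $B$ containing $\one$ satisfies
\begin{equation}\label{eq:master}
1\le\sum_n\Big[\kappa f_n(B_n^=\mid B_n^<)+f_n(B\mid B_n^\le)\Big]\le\sum_nf_n(B\mid B_n^<).
\end{equation}

Suppose a point has levels $a,b$ at distinct servers $n,m$. Then
\[
|T_m\setminus T_n|\le a,\qquad|T_n\setminus T_m|\le b,\qquad|T_n|+a=|T_m|+b.
\]
Hence a point has level below $\delta$ at no more than one server. The point $\one$ has level $r_n\ge\delta$ at every server $n$. In a balanced pattern, a point of level $\delta$ at some server is different from $\one$, has level below $\delta$ at no server, and has level $\delta$ at no more than $g$ servers.

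Order $B$ by nondecreasing number of ones. Each server then meets its points in nondecreasing order of level. In Lemma~\ref{lem:int}, assign each point to a server with the largest increment. That increment is at least the increment of the server at which the point has level below $\delta$, if there is one. In the balanced case, it is also at least $1/g$ times the sum of the increments of the servers at which the point has level $\delta$. No point is counted in both ways. So the sum on the left of Lemma~\ref{lem:int} is at least
\[
\sum_n\big[f_n(B_n^<)+(1-\kappa)f_n(B_n^=\mid B_n^<)\big],
\]
which proves \eqref{eq:master}.

\paragraph{All patterns} Take $B=[K]^N$. The fraction of $\U_n$ with level at least $\delta$ is at most $\binom{r_n}\delta K^{-\delta}$. Lemma~\ref{lem:avg} and \eqref{eq:master} give
\begin{equation}\label{eq:crude}
1\le K^{-\delta}\sum_n\binom{r_n}\delta d_n,
\end{equation}
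which completes \eqref{eq:order}.

\paragraph{Patterns with $\delta=0$} The same $B$ and the first inequality in \eqref{eq:master} give $1\le(\kappa+N/K)\sum_nd_n$.

\paragraph{Patterns with $\delta=1$} Let $F(j)=\sum_nf_n([j]^N)$ and take $B=[j]^N$. Then $B_n^<$ is a relabeled copy of $[j-1]^{r_n}$. Applying Lemma~\ref{lem:avg} within $[j]^{r_n}$, we obtain from \eqref{eq:master}
\begin{equation}\label{eq:step}
1\le\kappa\big(F(j)-F(j-1)\big)+\binom N2\frac{F(j)}{j^2},\qquad1\le F(j)-F(j-1).
\end{equation}
Put $J=\lfloor\sqrt K\rfloor$ and sum the first inequality over $J<j\le K$. Since $F(j)\le\sum_nd_n$, we get $K-J\le\big(\kappa+\binom N2/J\big)\sum_nd_n$. This proves \eqref{eq:const}.

\paragraph{Patterns with all $|T_n|=t$} Put $r=N-t$. If $r=\delta$, then $\kappa=1$ and \eqref{eq:crude} suffices. Otherwise the pattern is balanced. Keep $J=\lfloor\sqrt K\rfloor$ and let $\Lambda=[2:J+1]$. Let $B$ consist of $\one$, all points with fewer than $t+\delta$ ones, and those points with exactly $t+\delta$ ones whose other coordinates lie in $\Lambda$. Fix $n$ and work in $[K]^r$. There $B_n^<$ is the set of all points of level below $\delta$, and $\one$ is the only point of $B$ above level $\delta$. We prove
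\begin{equation}\label{eq:pack}
f_n(B_n^=\mid B_n^<)\le\frac{d_n}{(K-J)^\delta},\qquad f_n(\one\mid B_n^\le)\le\frac{2^{r+2}d_n}{JK^\delta}.
\end{equation}
Substituting these in \eqref{eq:master} gives \eqref{eq:const}.

For the first bound, let $\alpha$ range over the $\delta$-subsets of $[r]$ in a fixed order. For $w\in([K]\setminus\Lambda)^\alpha$, put
\[
X_\alpha(w)=\{u:u_\alpha=w,\ u_i\in\Lambda\text{ for }i\notin\alpha\}.
\]
These sets are disjoint, $B_n^==\bigcup_\alpha X_\alpha(\one)$, and $X_\alpha(w)\subseteq B_n^<$ for $w\ne\one$. Expand $f_n$ of their union, ordered first by $\alpha$ and then by $w$. Consider the term of $X_\alpha(w)$, and swap the values $w_i$ and $1$ in each coordinate $i\in\alpha$. This relabeling fixes $\Lambda$. It sends $X_\alpha(w)$ to $X_\alpha(\one)$ and sends its predecessors into $B_n^<\cup\bigcup_{\alpha'<\alpha}X_{\alpha'}(\one)$. By invariance and submodularity,
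\[
d_n\ge(K-J)^\delta\sum_\alpha f_n\Big(X_\alpha(\one)\Bigm|B_n^<\cup\bigcup_{\alpha'<\alpha}X_{\alpha'}(\one)\Big)=(K-J)^\delta f_n(B_n^=\mid B_n^<).
\]

For the second bound, draw $m=\lceil2^{-r-1}JK^\delta\rceil$ independent uniform points of $[K]^r$. Their expected increments are nonincreasing and sum to at most $d_n$. By invariance,
\[
d_n\ge m\,\mathbb Ef_n(\one\mid Y),
\]
where $Y$ consists of $m-1$ independent uniform points. By Markov's inequality, the probability that $Y$ has more than $J$ points of level $\delta$, or any point of higher level, is at most
\[
2^{-r-1}\left(\binom r\delta+\binom r{\delta+1}\frac JK\right)\le\frac12.
\]
Outside this event, the points of level $\delta$ use at most $J$ values other than $1$ in each coordinate. A relabeling that fixes $\one$ moves these values into $\Lambda$, and so moves $Y$ into $B_n^\le$. Hence $\mathbb Ef_n(\one\mid Y)\ge\frac12f_n(\one\mid B_n^\le)$. This proves \eqref{eq:pack} and Theorem~\ref{thm1}.

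\subsection{Proof of Remark~\ref{rem:side}}
Let $N=6$ and $M=4$. Server $n\in[3]$ learns all attributes except $n$ and $n+3$, and $T_4=\{4,5,6\}$. Then $\delta=2$ and $\kappa=1$. We use side information as in \cite{pir}. Let $L=3K-2$, and let the user privately permute the symbols of each message, uniformly and independently.

Server 4 returns one symbol of each of its $K^3$ accessible messages. Server $n\in[3]$ considers the $K\binom K2$ pairs of accessible messages that differ only in attribute $n$. For each pair it returns the sum of one symbol from each message, and it never uses a symbol twice. In each pair containing $W_v$, the user requests a fresh symbol of $W_v$ together with the symbol of the other message that server 4 returns. It thus decodes $1+3(K-1)=L$ symbols. Each server sees a uniform list of distinct indices for each accessible message, so privacy holds. The cost is
\[
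\frac{K^3+3K\binom K2}{3K-2}=\Big(\frac56+o(1)\Big)K^2.
\]
The conversion in Theorem~\ref{thm4} supplies secrecy at a constant additional cost.

\section{Proof of Theorem~\ref{thm2}: Rate--Load Trade-off}\label{sec:p2}
The public attributes are the same in all accessible messages, so we index these messages by $[K]^D$.

\subsection{Proposed Schemes}
We use the queries of Section~\ref{sec:template} with different sums. Privacy and secrecy follow as before.

First use all $D+1$ servers, with $L=D$ and offset zero at the central server. Each dedicated server returns the sum of all its symbols. The central server returns the sum of all its symbols and, for each $n\in[D]$ and $k\in[K-1]$, the sum over $u_n=k$. These determine $\sum_{u_n=v_n}y_u$ for every $n$, so the user decodes one symbol from each dedicated server. Thus $(x,y)=(K-1+\frac1D,1)$ is achievable.

Next use only the dedicated servers, with $L=D-1$ and offset zero at server $D$. In the same way, server $D$ sends $(D-1)(K-1)+1$ sums that determine all the sums over $\{u_D=v_D,u_n=k\}$, $n<D$, $k\in[K]$. Each server $n<D$ sends the $K$ sums over $\{u_n=v_n,u_D=k\}$. Comparing the two sums over $\{u_n=v_n,u_D=v_D\}$ yields one symbol for each $n<D$. Thus $(x,y)=(0,2K-1+\frac1{D-1})$ is achievable. Rotating the role of server $D$ equalizes the loads.

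Since $\frac1{D-1}\le\frac2D$, time-sharing and padding give the stated region.

\subsection{Converse}
Let $v'$ differ from $v$ in one sensitive attribute. The query and answer of the central server have the same joint law with $\W$ under $v$ and $v'$. Secrecy for $v'$ therefore gives $I(W_v;A_{D+1}^v\mid Q^v)=0$. By correctness, the dedicated answers contain at least $L$ symbols, so $y\ge1$.

For the second inequality, time-share the $D!$ copies of the scheme obtained by permuting the sensitive attributes together with their servers. This preserves $x$ and $y$. All dedicated servers now have the same function $f$ on $[K]^{D-1}$, and $f$ is also invariant under permuting coordinates. Define
\[
F_{\rm d}(j)=f([j]^{D-1}),\qquad F_{\rm c}(j)=f_{D+1}([j]^D),\qquad\beta_j=f(u\mid[j]^{D-1}\setminus u),
\]
where $\beta_j$ does not depend on $u\in[j]^{D-1}$. Fix $j\in[2:K]$. Let $p_a$ be the value of $f$ on a product set with $a$ sides of size $j$ and $D-1-a$ sides of size $j-1$.

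We apply Lemma~\ref{lem:int} twice, so that the numbers $p_a$ appear on opposite sides. Both times, the points of $[2:j]^D$ come first and are assigned to the central server. They contribute $F_{\rm c}(j-1)$.

\paragraph{First application} Take $B=[j]^D$. Assign to server $n$ the block of points whose \emph{first} one is in position $n$, and list the blocks in the order $n=D,\dots,1$. No earlier point lies in $\U_n$, so block $n$ contributes $p_{D-n}$. Removing $\one$ from block 1 lowers its contribution by $\beta_j$. Hence
\begin{equation}\label{eq:first}
1+F_{\rm c}(j-1)+\sum_{a=0}^{D-1}p_a-\beta_j\le F_{\rm c}(j)+DF_{\rm d}(j).
\end{equation}

\paragraph{Second application} Let $B$ consist of the points of $[j]^D$ in which no entry $j$ occurs anywhere to the left of an entry $1$. Assign to server $n$ the block of points of $B$ whose \emph{last} one is in position $n$, namely
\[
[j-1]^{n-1}\times\{1\}\times[2:j]^{D-n}.
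\]
List the blocks in the order $n=1,\dots,D$. Again no earlier point lies in $\U_n$, so each block contributes $F_{\rm d}(j-1)$. Removing $\one$ from block $D$ lowers its contribution by $\beta_{j-1}$.

On the other side, $B\cap\U_n\subseteq[j-1]^{n-1}\times\{1\}\times[j]^{D-n}$, so $f_n(B)\le p_{D-n}$. For $n=1$, the points beginning with $(1,j,1)$ are missing from $B$. There are at least two of them because $D\ge4$. By submodularity, deleting each lowers $f$ by at least $\beta_j$. Hence
\begin{equation}\label{eq:second}
1+F_{\rm c}(j-1)+DF_{\rm d}(j-1)-\beta_{j-1}\le F_{\rm c}(j)+\sum_{a=0}^{D-1}p_a-2\beta_j.
\end{equation}

\paragraph{Combining the two} Put $\Psi(j)=2F_{\rm c}(j)+DF_{\rm d}(j)-\beta_j$. Adding \eqref{eq:first} and \eqref{eq:second} gives
\[
\Psi(j)\ge\Psi(j-1)+2.
\]
Lemma~\ref{lem:int} with $B=\{\one\}$ gives $F_{\rm c}(1)+DF_{\rm d}(1)\ge1$. Since $\beta_1=F_{\rm d}(1)$, it follows that $\Psi(1)\ge1-\frac1D$. Therefore
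\[
2x+y\ge\Psi(K)\ge2K-1-\frac1D.
\]
Substituting $y=D\ell x$ in the two regions gives the bounds on $R^*(\ell)$.

For $D=3$, we use only one missing point in the second application. This gives $2\le\Psi(j)-\Psi(j-1)+\beta_j$. Lemma~\ref{lem:avg} gives $\beta_j\le y/j^2$. Summing over $J<j\le K$, with $J=\lfloor\sqrt K\rfloor$, yields $2(K-J)\le(2x+y)(1+1/J)$, as claimed in Remark~\ref{rem:D3}.

\section{Proof of Theorem~\ref{thm3}: Dishonest Users}\label{sec:p3}
\subsection{Converse}
Fix an attribute $i$, let $O=\{n:i\notin T_n\}$, and let $v'$ differ from $v$ only in position $i$. A user with attributes $v'$ can send any realization of $Q^v$. The servers in $O$ then return exactly $A_O^v$. Strong secrecy for $v'$ implies
\begin{equation}\label{eq:cut}
I(W_v;A_O^v\mid Q^v)=0.
\end{equation}
By correctness, $L=I(W_v;A_{O^c}^v\mid A_O^v,Q^v)\le L\sum_{n\notin O}d_n$. Hence $d\in\mathcal P$.

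\subsection{Proposed Scheme}
Call a rational vector $d\in\mathcal P$ \emph{admissible} if every $d_n\le1$ and $\sum_nd_n\ge3$. Replacing each $d_n$ by $\min\{d_n,1\}$ preserves membership in $\mathcal P$. So if $\rho\ge3$, every rational point of $\mathcal P$ dominates an admissible vector, and such points are dense in $\mathcal P$. If $M\ge3$, we can raise the entries of a rational optimal cover to get an admissible vector with sum $\max\{\rho,3\}$. It therefore suffices to achieve admissible vectors.

We prove a slightly more general statement, which is used again in Section~\ref{sec:p4}. Choose $L$ so that all $d_nL$ are integers, and put $E=L\sum_nd_n\ge3L$. We work over an extension $\F$ of $\F_q$ with at least $E$ elements, which only multiplies the message length.

\begin{lemma}\label{lem:table}
Let $d$ be admissible. Let $\Omega$ be a finite set with a surjective labeling $\nu:\Omega\to[K]^N$, and let all servers hold a table of vectors $Z_\omega\in\F^L$, $\omega\in\Omega$. There is a protocol with loads $d$, using fresh common randomness, such that:
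\begin{enumerate}
\item[(a)] A user with attributes $v$ can retrieve any $Z_\omega$ with $\nu(\omega)=v$. Each server's query is uniform, whatever $\omega$ is.
\item[(b)] For every $v$ and every tuple of queries, there is an $\omega$ with $\nu(\omega)=v$ such that the law of the answers given the table depends only on $Z_\omega$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm3} follows by taking $\Omega=[K]^N$, $\nu(u)=u$ and $Z_u=W_u$. The following example shows how the protocol checks queries without extra download.

\begin{example}
For DAPAC with $N=3$, each server returns one symbol and the user adds the three. Servers 1 and 2 are supposed to receive a common share $z_3$. They add $U(z_3)$ and $-U(z_3)$ to their answers, where $U$ is a shared random function. The two terms cancel if the received shares agree, and they make the sum uniform otherwise. In general, a maximum distance separable code takes the place of the sum.
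\end{example}

Let $\Hm$ be an $L\times E$ Vandermonde matrix with distinct evaluation points. Any $L$ columns are independent. Consequently, $\Hm^\top\lambda$ has at most $L-1$ zero entries whenever $\lambda\ne0$. Split the $E$ coordinates into blocks, giving $d_nL$ of them to server $n$. For $a,b\in[M]$, at least $L$ coordinates lie outside blocks $a$ and $b$. So there is an $E\times L$ matrix $V_{ab}$ that is zero on these two blocks and for which $\Hm V_{ab}$ is the identity.

\subsubsection{Query Construction}
The user chooses $z_1,\dots,z_M\in\F^\Omega$ uniformly subject to $\sum_jz_j=e_\omega$. It sends $(z_j)_{j\ne n}$ to server $n$. A server treats a query of any other format as the all-zero query.

\subsubsection{Answer Generation}
The common randomness has three independent parts:
\begin{itemize}
\item Independent uniform vectors $\Gamma(e_\omega,e_{\omega'})\in\F^L$, one for each ordered pair $\omega\ne\omega'$. Together with $\Gamma(e_\omega,e_\omega)=Z_\omega$, they define a bilinear map $\Gamma:\F^\Omega\times\F^\Omega\to\F^L$.
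\item For each $j\in[M]$ and $z\in\F^\Omega$, an independent vector $U_j(z)$, uniform among the vectors of $\ker\Hm$ that vanish on block $j$.
\item For each possible tag $\theta$, defined next, an independent uniform vector $U_0(\theta)\in\ker\Hm$.
\end{itemize}
Let $\pi_m:\F^\Omega\to\F^{[K]^{T_m}}$ be the linear map sending $e_\omega$ to the unit vector indexed by $\nu(\omega)_{T_m}$. From its shares and its verified attributes, server $n$ computes the \emph{tag} $\theta=(\theta_1,\dots,\theta_M)$ by
\begin{equation}\label{eq:tag}
\theta_m=\pi_m(z_m)\quad(m\ne n),\qquad\theta_n=e_{v_{T_n}}-\sum_{j\ne n}\pi_n(z_j).
\end{equation}
It returns block $n$ of
\begin{equation}\label{eq:answer}
\sum_{a,b\in[M]}V_{ab}\,\Gamma(z_a,z_b)+\sum_{j\in[M]}U_j(z_j)+U_0(\theta).
\end{equation}
It can do so because every term involving the missing share $z_n$ vanishes on block $n$.

\paragraph{Correctness} For the prescribed queries, $\pi_n(\sum_jz_j)=e_{v_{T_n}}$. So every server computes the tag $(\pi_m(z_m))_{m\in[M]}$, and the stacked answer $A$ equals \eqref{eq:answer}. Hence $\Hm A=\Gamma(e_\omega,e_\omega)=Z_\omega$.

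\paragraph{Attribute Privacy} Any $M-1$ shares are jointly uniform. This completes (a).

\paragraph{Strong Secrecy} Fix $v$ and arbitrary queries. The vector $A\in\F^E$ is a linear function of the table plus a linear function of uniform randomness. Given the table, it is therefore uniform on a coset of a fixed subspace. Call $c\ne0$ \emph{clean} if $c^\top A$ does not depend on the randomness. The coset is determined by the values $c^\top A$ for clean $c$. If there is no clean vector, (b) is immediate. Otherwise fix one, and let $\G$ be the set of servers on whose blocks it is nonzero.

\emph{Step 1: the servers in $\G$ have the same tag.} For a tag $\theta$, let $c_\theta$ agree with $c$ on the blocks of the servers that computed $\theta$, and be zero elsewhere. The vector $U_0(\theta)$ enters $c^\top A$ as $c_\theta^\top U_0(\theta)$. So $c_\theta$ is orthogonal to $\ker\Hm$, and it lies in the row space of $\Hm$. If it is nonzero, it has more than $E-L>E/2$ nonzero entries. Different tags give disjoint supports, so exactly one $c_\theta$ is nonzero. Thus $c=\Hm^\top\lambda$ for some $\lambda\ne0$. In particular, $c$ has at most $L-1$ zeros, and $|\G|\ge2$.

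\emph{Step 2: the servers in $\G$ have consistent shares.} Fix $j$. At least $2L$ coordinates lie outside block $j$. For $z\in\F^\Omega$, keep the entries of $c$ at the servers $n\ne j$ that received $z$ as share $j$, and set the others to zero. Since $U_j(z)$ does not enter $c^\top A$, this vector lies in the row space of $\Hm$ after block $j$ is deleted from both. It is therefore either zero, or nonzero on more than half of the coordinates outside block $j$. As $c$ is nonzero outside block $j$, exactly one $z$ gives a nonzero vector. Call it $z_j$. Every server in $\G\setminus\{j\}$ received $z_j$. Moreover, $z_j$ is the weighted majority value of share $j$, so it does not depend on $c$.

\emph{Step 3: the shares select at most one entry.} Put $z=\sum_jz_j$. By Steps 1 and 2, the servers in $\G$ return blocks of one and the same vector \eqref{eq:answer}. Hence
\[
c^\top A=\lambda^\top\Gamma(z,z)=\sum_{\omega,\omega'}z(\omega)z(\omega')\,\lambda^\top\Gamma(e_\omega,e_{\omega'}).
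\]
Since $c$ is clean and $\lambda\ne0$, we have $z(\omega)z(\omega')=0$ whenever $\omega\ne\omega'$. So $z$ has at most one nonzero entry.

\emph{Step 4: this entry has label $v$.} Take $n\in\G$, and compare coordinate $\theta_n$ of its tag with that of another server in $\G$. By \eqref{eq:tag}, $\pi_n(z)=e_{v_{T_n}}$. Thus $z=e_\omega$ for some $\omega$, and $\nu(\omega)_{T_n}=v_{T_n}$ for all $n\in\G$. Because $d\in\mathcal P$, the servers that know any given attribute hold at least $L$ coordinates. Since $c$ has at most $L-1$ zeros, one of these servers is in $\G$. Hence $\nu(\omega)=v$.

The index $\omega$ does not depend on $c$, and every clean value $c^\top A=\lambda^\top Z_\omega$ is a function of $Z_\omega$. This proves (b), and with it Lemma~\ref{lem:table} and Theorem~\ref{thm3}.

\subsection{Proof of Remark~\ref{rem:two}}
Take prescribed queries $(q_1',q_2)$ for $v=(2,1)$. By privacy, there are prescribed queries $(q_1,q_2)$ for $(1,1)$ and $(q_1',q_2')$ for $(2,2)$. Denote the corresponding answers by $A_1,A_1',A_2,A_2'$. A user with attributes $(1,2)$ can obtain $(A_1,A_2')$, so this pair is independent of $(W_{11},W_{21},W_{22})$. Since $(A_1,A_2)$ determines $W_{11}$,
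\[
H(A_2\mid A_1,W_{11})=H(A_2\mid A_1)-L\le(d_2-1)L.
\]
Likewise, $H(A_1'\mid A_2',W_{22})\le(d_1-1)L$. Finally, $(A_1',A_2)$ determines $W_{21}$, so
\[
L\le H(A_1',A_2\mid A_1,A_2',W_{11},W_{22})\le(d_1+d_2-2)L.
\]

\section{Proof of Theorem~\ref{thm4}: Locality and Strong Secrecy}\label{sec:p4}
\subsection{Proposed Scheme}
Let $\Omega$ be the set of pairs $\omega=(v,Q)$ with $Q$ in the support of $Q^v$, and put $\nu(\omega)=v$. Write the linear decoder as $W_v=\sum_n\Phi_{\omega,n}A_n$.

For each server $n$ and each possible input $(v_{T_n},Q_n)$, the servers share an independent uniform key $s_n(v_{T_n},Q_n)$ as long as the answer. Server $n$ returns the masked answer $Y_n(v_{T_n},Q_n)=A_n+s_n(v_{T_n},Q_n)$. In the same round, the user retrieves the entry of its own $\omega$ from the table
\[
Z_\omega=\sum_n\Phi_{\omega,n}\,s_n(v_{T_n},Q_n)
\]
by Lemma~\ref{lem:table}, at cost $\max\{\rho,3\}$. The original scheme is first repeated, if necessary, so that the message lengths match. The table involves no messages, so locality is preserved. The new query to each server is independent of $\omega$, so privacy is preserved. Correctness follows from
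\begin{equation}\label{eq:key}
Z_\omega=\sum_n\Phi_{\omega,n}Y_n(v_{T_n},Q_n)-W_v.
\end{equation}

For strong secrecy, consider the family $Y$ of masked answers to all possible inputs. It is uniform, whatever the messages are. With arbitrary queries, the user receives some members of $Y$, together with answers whose conditional law depends only on one $Z_\omega$ with $\nu(\omega)=v$. By \eqref{eq:key}, this entry is a function of $Y$ and $W_v$. Hence the law of all the answers given $\W$ depends only on $W_v$.

Applying this conversion to the schemes of Section~\ref{sec:template}, and using $C_{\rm sl}\le C$, proves the asymptotic claims. HetDAPAC has $\rho=D$, so the first scheme of Section~\ref{sec:p2} gives cost $K+\frac1D+D$.

\subsection{Converse for HetDAPAC}
For $K=2$, the bound follows from $d\in\mathcal P$. Let $K\ge3$, and use the functions $f_n$ of Section~\ref{sec:tools}, with points in $[K]^D$. Fix a dedicated server $n$, and write $A_{-n}^v$ for all other answers. By \eqref{eq:cut} and correctness,
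\begin{equation}\label{eq:junk}
d_nL\ge H(A_n^v\mid A_{-n}^v,Q^v)=L+H(A_n^v\mid A_{-n}^v,W_v,Q^v).
\end{equation}
Put
\[
P_n=[2:K]^{n-1}\times[3:K]^{D-n+1},\qquad X_n=[2:K]^{n-1}\times\{1\}\times[3:K]^{D-n}.
\]
Take $v=\one$, and condition the last entropy in \eqref{eq:junk} further on $\Ss$ and the messages outside $P_n\cup X_n$. Given the queries, this fixes $W_v$ and the other dedicated answers. The entropy is thus at least $L\big(\phi^v(P_n\cup X_n)-\phi_{D+1}^v(P_n\cup X_n)\big)$. By \eqref{eq:inc} and $P_n\cap\U_n=\emptyset$,
\[
\phi^v(P_n\cup X_n)\ge\phi_{D+1}^v(P_n)+\phi_n^v(X_n).
\]
The same argument applies after any relabeling. Averaging gives
\[
d_n\ge1+f_n(X_n)-f_{D+1}(X_n\mid P_n).
\]

The set $P_n\cup X_n$ is a relabeled copy of $P_{n+1}$, where $P_{D+1}=[2:K]^D$. So the last terms telescope, and their sum over $n$ is at most $d_{D+1}-f_{D+1}([K-2]^D)$. Also, $X_n$ contains a relabeled copy of $[K-2]^{D-1}$. Hence
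\[
\sum_{n=1}^{D+1}d_n\ge D+F(K-2).
\]
HetDAPAC has $\delta=1$, so the second inequality in \eqref{eq:step} gives $F(K-2)\ge K-2$. This completes the proof.

\section{Conclusion}\label{sec:conc}
Two parameters of the disclosure pattern govern the cost of private access control. Under locality, the cost grows as $K^\delta$, and for HetDAPAC with $D\ge4$ the whole rate--load curve is determined up to relative error $O(1/(KD))$. Under secrecy against arbitrary queries and without locality, the cost is exactly $\rho$ whenever $\rho\ge3$.

Three gaps remain. We do not know the leading constant in general when $\delta\ge2$ and the sets $T_n$ have unequal sizes, where side information can help. The constants in Theorem~\ref{thm2} differ by $3/D$. The capacity $C_{\rm s}$ is not determined for $\rho<3$. In addition, our strongly secret schemes use long queries and large random tables, which we have not tried to reduce.

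\begin{thebibliography}{99}
\bibitem{chase} M.~Chase. Multi-authority attribute based encryption. In \emph{TCC}, 2007.
\bibitem{dapac} A.~M. Jafarpisheh, M.~Mirmohseni, and M.~A. Maddah-Ali. Distributed attribute-based private access control. arXiv:2202.04696, 2022.
\bibitem{het} S.~Meel and S.~Ulukus. HetDAPAC: Leveraging attribute heterogeneity in distributed attribute-based private access control. arXiv:2511.11549, 2025.
\bibitem{spir} H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(1):322--329, 2019.
\bibitem{raviv} N.~Raviv, I.~Tamo, and E.~Yaakobi. Private information retrieval in graph-based replication systems. \emph{IEEE Trans. Inf. Theory}, 66(6):3590--3602, 2020.
\bibitem{jia} Z.~Jia and S.~A. Jafar. On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph-based replicated storage. \emph{IEEE Trans. Inf. Theory}, 66(10):6280--6296, 2020.
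\bibitem{nomeir} M.~Nomeir, S.~Meel, and S.~Ulukus. Private information retrieval with arbitrary privacy requirements for graph-based storage. arXiv:2605.10879, 2026.
\bibitem{gikm} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 60(3):592--629, 2000.
\bibitem{aa} B.~Applebaum and B.~Arkis. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. In \emph{TCC}, 2018.
\bibitem{isn} M.~Ito, A.~Saito, and T.~Nishizeki. Secret sharing scheme realizing general access structure. In \emph{IEEE Globecom}, 1987.
\bibitem{ikp} Y.~Ishai, E.~Kushilevitz, and A.~Paskin. Secure multiparty computation with minimal interaction. In \emph{CRYPTO}, 2010.
\bibitem{fikw} I.~Fosli, Y.~Ishai, V.~I. Kolobov, and M.~Wootters. On the download rate of homomorphic secret sharing. In \emph{ITCS}, 2022. arXiv:2111.10126.
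\bibitem{shearer} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43(1):23--37, 1986.
\bibitem{pir} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.
\end{thebibliography}
\end{document}
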